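# Fair Intersection of Many Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fairness is often imposed on a selection by limiting the share that each group receives. Chierichetti, Kumar, Lattanzi, and Vassilvitskii gave a 2/3-approximation for the largest such balanced set under two matroid constraints and two groups. We remove both restrictions. For any fixed number of groups and $k$ arbitrary matroids, we find an exactly balanced set within a factor $(4-o(1))/k$ of the optimum. The constant 4 is optimal, even without fairness. We also obtain the ratio $(1-\varepsilon)/(k-1)$ for every fixed $k\ge2$.

## 1 Introduction

Algorithms that allocate opportunities are increasingly expected to treat different groups equitably. They must also respect the limits of the application, and matroids describe many of these limits. Assigning trainees to mentors takes two matroids. Once each pair also needs a site, a time slot, and equipment, it takes five.

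Chierichetti et al. [2019] studied fairness in this setting. Each element has a color, and each color must form between an $\alpha$ and a $\beta$ fraction of the solution. For two matroids and two colors, they find a balanced set of size at least $\frac23\mathrm{OPT}-3$.

A third matroid makes the problem hard to approximate even without colors. An approximation algorithm may then concentrate its loss on one color. Reweighting the colors does not by itself fix this, since the solutions found for different weights may conflict with each other. We ask how much of the approximation ratio must be given up for balance, and show that asymptotically the answer is none.

**Our contributions.** Fix the number $c$ of colors and $\varepsilon>0$. For all sufficiently large $k$, we give a randomized algorithm that returns an $(\alpha,\beta)$-balanced common independent set of $k$ matroids with
$$\mathrm{ALG}\ \ge\ \frac{4-\varepsilon}{k}\,\mathrm{OPT}$$
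(Corollary 17). It runs in expected polynomial time and uses only independence oracles. The constant 4 cannot be increased (Theorem 18).

The threshold on $k$ is large and depends on $c$ and $\varepsilon$. For every fixed $k\ge2$, a simple deterministic algorithm achieves $(1-\varepsilon)/(k-1)$ (Corollary 6). At $k=2$ this exceeds 2/3, but it does not improve on the additive bounds discussed next. Our advance is for $k\ge3$.

**Related work.** For two matroids, Aharoni et al. [2017] studied fair representation of color classes, and Chekuri et al. [2011] gave approximation schemes under a fixed number of budgets. Balasubramanian et al. [2026] round a fractional solution while losing $O(\log n)$ elements per color. They ask what is achievable with three or more matroids. Rounding the standard relaxation cannot beat $1/(k-1)$, because of its integrality gap [Chan and Lau, 2012].

Without balance, Lee et al. [2010, 2013] obtained ratios close to $1/(k-1)$ with weights and $2/k$ without. The work closest to ours is by Hajiaghayi and Mittal [2026], who proved that $(4+o(1))/k$ is the best possible ratio. Several ideas in Section 4 are theirs: a penalized quadratic potential, a descent through neighborhoods, the use of round-or-cut, and the treatment of matroids through parallel pairs after contracting the dependent part of a denser sample of "offers".

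Their theorem optimizes one fixed weighting, whereas balance needs weights that respond to the choices already made. We therefore use a potential that is convex in the color weights and has an explicit linear lower bound after each step. We also draw offers from one distribution that serves all weightings. Section 4 proves everything it needs from their approach.

## 2 Preliminaries

Let $M_1,\dots,M_k$ be matroids on a set $E$ of $n$ elements, given by independence oracles. There are $c$ colors, and $S_i$ denotes the elements of $S$ with color $i$. For a vector $x$ we write $x(S)=\sum_{e\in S}x_e$.

The contraction $M/F$ keeps the ground set $E$, with the elements spanned by $F$ as loops. Two non-loops are *parallel* if they span each other. The polytope of $M$ consists of all $x\ge0$ with $x(S)\le\mathrm{rank}(S)$ for every $S$. We often use the following standard fact.

> (∗) An independent set of $M$ can be made independent in $M/F$ by deleting at most $|F|$ elements.

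**Definition 1** (Balance). A set $S$ is *$(\alpha,\beta)$-balanced* if $\alpha|S|\le|S_i|\le\beta|S|$ for all $i$.

We assume $\alpha\le1/c\le\beta$, since otherwise only the empty set is balanced. OPT is the largest size of a balanced common independent set.

**Definition 2** (Quota algorithm). Targets $t_1,\dots,t_c$ are *feasible* if some common independent set $O$ has $|O_i|=t_i$ for all $i$. A *$(\gamma,\kappa)$-quota algorithm* takes targets and returns a common independent set $S$. If the targets are feasible, it guarantees $|S_i|\ge\gamma t_i-\kappa$ for all $i$.

**Lemma 3.** *Let $0<\gamma<1$ and $g=\lceil(\kappa+3)/(1-\gamma)\rceil$. With $n^{O(cg)}$ calls to a $(\gamma,\kappa)$-quota algorithm, one can find a balanced common independent set of size at least $\gamma\,\mathrm{OPT}$.*

*Proof.* Let a nonempty optimum have counts $t_1\ge\dots\ge t_c$ and size $T$. Put
$$\lambda=\lceil\gamma t_1\rceil/t_1,\qquad f=\min\{\lambda t_1,\ t_c,\ \lceil\lambda t_c\rceil+1\},\qquad a_i=\max\{\lceil\lambda t_i\rceil,f\}.$$
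The integers $a_i$ satisfy $\gamma t_i\le\lambda t_i\le a_i\le\min\{t_i,\gamma t_i+3\}$. We claim that they are balanced. The largest is $a_1=\lambda t_1\le\beta\sum_i a_i$. All are at least $f$, and $f\ge\alpha\sum_i a_i$ in each case:

- If $f=\lambda t_1$, all the $a_i$ are equal.
- If $f=t_c$, use $\sum_i a_i\le T$.
- Otherwise $d=f-\lambda t_c\ge1$ and $a_i\le\lambda t_i+d$, so $\alpha\sum_i a_i\le\alpha\lambda T+\alpha cd\le f$.

Guess $t$, together with $\min\{t_i,g\}$ elements of each color of the optimum. Contract these elements and run the quota algorithm on the remaining targets. Including the guessed elements, color $i$ receives at least $\min\{t_i,\gamma t_i+3\}\ge a_i$ elements. Return the largest balanced subset of any set obtained, found by trying all count vectors. □

## 3 Warmup: Local search

A *$p$-exchange* passes between common independent sets by adding at most $2p$ elements and removing at most $2kp$. We use the following result.

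**Lemma 4** (Lee et al. [2010]). *Let $k\ge2$ and let $w\ge0$ be element weights. If no $p$-exchange increases $w(S)$, then $(k-1+1/p)\,w(S)\ge w(O)$ for every common independent set $O$.*

A standard exponential potential turns this into a guarantee for each color.

**Lemma 5.** *For fixed $k\ge2$ and $0<\varepsilon<1$, there is a deterministic quota algorithm with $\gamma=(1-\varepsilon)/(k-1)$ and $\kappa=O(\log 2c)$. Its running time is polynomial in $n$ and $c$.*

*Proof.* Let $p=\lceil2/\varepsilon\rceil$, and fix $0<\eta\le\varepsilon/(8kp)$ with $e^\eta$ rational. Put $d_i=\lfloor\gamma t_i\rfloor-|S_i|$, $w_i=e^{\eta d_i}$, and $W=\sum_i w_i$. Starting from $\emptyset$, apply $p$-exchanges while one lowers $W$ by more than $\eta W/(cn)$. Since $\ln W$ ranges over an interval of length $O(n)$, this takes polynomial time.

At termination, give each element the weight of its color. We have $1-e^{-y}\ge y-y^2$ for $|y|\le1$, so an exchange lowers $W$ by at least
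$$\eta\big[(1-\varepsilon/4)\,w(\text{added})-(1+\varepsilon/4)\,w(\text{removed})\big].$$
Also $W\le cw_{\max}$. Hence $S$ is locally optimal for the weights $(1+\varepsilon/4)w_e$ on $S$ and $\max\{0,(1-\varepsilon/4)w_e-w_{\max}/n\}$ outside $S$.

Lemma 4 now gives $w(S)\ge\gamma w(O)-w_{\max}$, so $\sum_i d_ie^{\eta d_i}\le w_{\max}$. Every term is at least $-1/\eta$. Thus $d=\max_i d_i$ satisfies $(d-1)e^{\eta d}\le c/\eta$, and $d=O(\log2c)$. □

**Corollary 6.** *For fixed $k\ge2$, $c$, and $\varepsilon>0$, a balanced common independent set of size at least $\frac{1-\varepsilon}{k-1}\mathrm{OPT}$ can be found in deterministic polynomial time.*

## 4 Intersection of many matroids

We now build a quota algorithm with ratio close to $4/k$. It draws small random sets, called offers, and accepts parts of them. Pairwise conflicts are avoided as it goes, and a potential ensures that every color can still reach its quota. The few remaining dependencies are removed at the end.

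**Parameters.** Fix $c$ and a rational $0<\delta\le1/10$. Let $J$ be the least integer with $(1+\delta/2)^J\ge8/\delta$, and set
$$\Lambda=\lceil16/\delta^2\rceil,\qquad b=\Lambda^J,\qquad \sigma=\frac{\delta^4}{64b},\qquad m=\lceil2b/\sigma\rceil,$$
$$\zeta=\frac{\delta^2\sigma}{24(1+1/\sigma)^J},\qquad R=\frac{1250m^2}{\delta^5},\qquad \theta=\frac4{1+2\delta}.$$
Let $T=\sum_it_i$. We assume $k\ge k_0$ and $T\ge k_0k$, where $k_0$ is sufficiently large in terms of $c$ and $\delta$. Constants in $O(\cdot)$ depend only on $c$ and $\delta$. Put
$$\ell=\lceil20T/(\zeta k)\rceil=O(T/k),\qquad L=\lceil k^{1/8}\rceil\ell.$$

**Conflicts.** Let $x$ lie in all $k$ matroid polytopes, with $x(E_i)=t_i$. For a tuple $Z=(Z_1,\dots,Z_k)$ of subsets of $E$, write $|Z|=\sum_j|Z_j|$. Unions of tuples are taken coordinatewise.

Let $\mu_j(e)=2$ if $e$ is a loop of $M_j/Z_j$. Otherwise let $\mu_j(e)$ be the smaller of 2 and the $x$-mass of the parallel class of $e$ in $M_j/Z_j$. These numbers are nondecreasing in $Z$. Define
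$$V(Z)=\{e:x_e>0,\ \mu_j(e)\le1+\delta\text{ for all }j\},\qquad \Pi(Z)=\sum_{j,e}x_e\mu_j(e)\le2kT.$$
Suppose $M_j/Z_j$ has $h$ classes of mass above $1+\delta$. These classes and the loops together have mass between $(1+\delta)h$ and $|Z_j|+h$. It follows that
$$x(E\setminus V(Z))\le2|Z|/\delta.\tag{1}$$

The algorithm maintains a tuple with $|Z|\le2T/\sqrt k$. Write $V=V(Z)$ and $M_j'=M_j/Z_j$. By (1), $x(V_i)\ge t_i-\delta T$.

For $e\in V$, let $N(e)$ be the set of elements of $V$ parallel to $e$ in some $M'_j$, including $e$ itself. Then $x(N(e))\le2k$. Put $N(P)=\bigcup_{e\in P}N(e)$.

**The potential.** For $e,f\in V$, let $B_{ef}$ be the number of matroids $M'_j$ in which $e$ and $f$ are parallel, plus $\delta k/x_e$ if $e=f$. The matrix $B$ is a sum of all-ones blocks and a positive diagonal. So it is entrywise nonnegative and positive definite. It also satisfies $(Bx)_e\le(1+2\delta)k$.

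Given color weights $w\ge0$, let $w_e$ be the weight of the color of $e$. For $A\subseteq V$, define
$$\Phi_A(w)=\max\Big\{2\sum_e\sqrt{w_e}\,u_e-u^\top Bu\ :\ u\ge0,\ u=0\text{ outside }A\Big\}.$$

We maintain a selected set $S$ and an available set $A$. Color $i$ is *open* if $|S_i|<\tau_i$, where $\tau_i=\frac4k(t_i-8\delta T)$. Only elements of open colors are kept in $A$. The potential is
$$\Psi(S,A)=\min_w\Big\{\sum_iw_i(|S_i|-\tau_i)+\theta\,\Phi_A(w)+R\sum_iw_i\ln w_i\Big\},$$
where $w$ ranges over probability vectors on the open colors. If no color is open, $\Psi=+\infty$.

To *accept* $P\subseteq A$, we add it to $S$ and remove from $A$ the set $N(P)$ and all newly closed colors.

**Offers.** We use a family of *pools* $W\subseteq V$. The pool $V$ has capacity $\mathrm{cap}(W)=T$ and probability $\lambda_W=1/2$. For each $p\in V$ there is a pool $N(p)$ with capacity $k$ and probability $x_p/(2T)$.

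**Definition 7** (Offer scheme). A *scheme* $\pi$ assigns to each pool $W$ a distribution $\pi_W$ on sets $I\subseteq W$ that have at most $m$ elements and are independent in every $M'_j$. It *fits* a vector $y$ if every summand of
$$d_W=\sum_{e\in W}\Big(\frac{y_e}{\mathrm{cap}(W)}-\frac{\pi_W[e\in I]}m\Big)$$
is nonnegative for every $W$, and $\sum_W\lambda_Wd_W\le4/\lfloor\sqrt k\rfloor$.

An *offer* is drawn by choosing $W$ with probability $\lambda_W$ and sampling from $\pi_W$. With the leftover probability, the offer is empty. Since $\sum_{W\ni e}\lambda_W/\mathrm{cap}(W)\le2/T$, a scheme fitting $y$ satisfies
$$\Pr[e\in I]\le2my_e/T.\tag{2}$$

**Tests.** We say that $I$ *depends on* $F$ in $M'_j$ if $I$ is dependent in $M'_j/F$. For a list $\mathcal R$ of offers, a member is *$j$-free* if it does not depend in $M'_j$ on the union of the other members. The *core* $\Gamma_j(\mathcal R)$ is the union of the members that are not $j$-free. Write $\Gamma=(\Gamma_1,\dots,\Gamma_k)$.

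The $j$-free members are pairwise disjoint, and their union is independent in $M'_j/\Gamma_j$. Deleting a member can only shrink $\Gamma_j$, and deleting a $j$-free member leaves it unchanged.

A set $I$ is *entangled* with $\mathcal R$ if one of the following holds for some $j$:

- $I$ depends on $\Gamma_j$ in $M'_j$.
- For some $I'\in\mathcal R$, at least two elements $e\in I$ are each spanned in $M'_j$ by $\Gamma_j\cup I'\cup(I-e)$.

Every list $\mathcal R$ of $L-1$ sets of size at most $m$ defines three tests, in which $I$ is a fresh offer:
$$\sum_j\Pr\big[I\text{ depends on }\textstyle\bigcup\mathcal R\text{ in }M'_j\big]\le2m^2kL/T,\tag{T1}$$
$$\Pr[I\text{ is entangled with }\mathcal R]\le(2m|\Gamma|+2m^4L)/T,\tag{T2}$$
$$\Pi(Z\cup\Gamma)-\Pi(Z)\le k^{3/2}|\Gamma|.\tag{T3}$$
The first two are linear inequalities in $\pi$. If the third fails, we replace $Z$ by $Z\cup\Gamma$. This is the only way $Z$ grows, so $|Z|\le\Pi(Z)/k^{3/2}\le2T/\sqrt k$, as required.

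**Faults.** Given offers $I_1,\dots,I_L$, let $\mathcal R_t$ be the list without $I_t$, and let $\Gamma^t$ be its core.

For each $t$ and $j$ we mark some offers. Work in $M'_j/\Gamma^t_j$, and let $F$ be the union of the $j$-free members of $\mathcal R_t$. Scanning $E$ in a fixed order, choose a maximal $D_1\subseteq F$ whose deletion preserves the rank of $I_t\cup F$. Mark the $j$-free members that meet $D_1$. Then start again from $I_t\cup F$, and choose a maximal such set $D_2$ inside the unmarked $j$-free members. Mark those that meet $D_2$.

An index $t\le\ell$ is *faulty* if one of the following holds:

- (F1) $I_t$ is entangled with $\mathcal R_t$.
- (F2) For some $j$, two offers marked for $(t,j)$ have index at most $\ell$.
- (F3) For some $j$ and some $j$-free member $I_s$ of $\mathcal R_t$ with $s\le\ell$, there are $e\in I_t$ and $f\in I_s$ that are parallel in $M'_j/\Gamma^t_j$ but not in $M'_j$.

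---

**Algorithm 1** Meeting color quotas under many matroids

**Input:** Matroids $M_1,\dots,M_k$ and targets $t_1,\dots,t_c$.

1. Use the ellipsoid method to search the convex hull of the common independent sets with counts $t$. If it reports emptiness, return $\emptyset$. Answer each query $x$ as follows.
2. If $x$ violates a matroid polytope inequality or an equation $x(E_i)=t_i$, answer with that constraint. Otherwise set $Z=(\emptyset,\dots,\emptyset)$.
3. Use a second ellipsoid method to search for a scheme that fits $x$ and satisfies (T1) and (T2) for all lists. If it reports emptiness, answer $x$ using Lemma 15.
4. If its query $\pi$ is not a scheme fitting $x$, answer with a violated constraint. Otherwise repeat the following trial.
   - (a) Draw independent offers $I_1,\dots,I_L$.
   - (b) If $\mathcal R_L$ fails (T1) or (T2), answer $\pi$ with that inequality. Otherwise, if it fails (T3), set $Z\leftarrow Z\cup\Gamma^L$ and restart Step 3.
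   - (c) Let $S=\emptyset$, and let $A$ consist of the elements of $V$ with open colors. For $t=1,\dots,\ell$, accept a nonempty $P\subseteq I_t\cap A$ whose estimated decrease of $\Psi$ is at most $3\delta/4$, if there is one. Estimates are accurate to within $\delta/4$.
   - (d) Delete the sets accepted at faulty indices. If $|S_i|\ge\frac4k(t_i-9\delta T)$ for all $i$, stop and return $S$.

---

We first analyze Step 4(c). For a set $X$, let $u_X$ be $u$ with its entries outside $X$ set to zero.

**Lemma 8.** *For all $w\ge0$, we have $\Phi_A(w)\ge\sum_{e\in A}w_ex_e/((1+2\delta)k)$.*

*Now let $w$ be positive on $A$, let $u$ attain $\Phi_A(w)$, and put $z_e=u_e/\sqrt{w_e}$ on $A$ and $z_e=0$ elsewhere. Then:*

1. *$(Bu)_e=\sqrt{w_e}$ on the support of $u$. Consequently $z\le x/(\delta k)$ and $\Phi_A(w)=\sum_ew_ez_e$.*
2. *$\Phi_A$ is differentiable at $w$, with $\partial\Phi_A/\partial w_i=z(A_i)$.*
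3. *For all $X\subseteq V$ and $w'\ge0$,*
$$\Phi_{A\setminus X}(w')\ge\sum_{e\in A\setminus X}w'_ez_e\Big(1+\frac{(Bu_X)_e}{\sqrt{w_e}}\Big).$$

*Proof.* For nonnegative vectors $r$ and $v$, the AM–GM inequality gives
$$\sum_{e,f}B_{ef}\sqrt{r_er_f}\,v_ev_f\le\sum_er_ev_e(Bv)_e.\tag{3}$$
For the first claim, evaluate at the vector with entries $\sqrt{w_e}\,x_e/((1+2\delta)k)$ on $A$, and apply (3).

Part 1 is the first-order optimality condition, together with $B_{ee}\ge\delta k/x_e$. Part 2 is the envelope theorem, which applies because the maximizer is unique.

For Part 3, put $r_e=w'_e/w_e$ and evaluate at the vector with entries $\sqrt{r_e}\,u_e$ on $A\setminus X$. The linear term is $2\sum r_eu_e\sqrt{w_e}$. By (3) and Part 1, the quadratic term is at most $\sum r_eu_e(\sqrt{w_e}-(Bu_X)_e)$. □

Taking $X=\emptyset$ gives a supporting linear function at every positive $w$. By continuity, $\Phi_A$ is convex.

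Consider a state with an open color, and let $w$ attain $\Psi(S,A)$. The entropy term makes $w$ positive on all open colors. Take $u$ and $z$ from Lemma 8. A nonempty $P\subseteq\operatorname{supp}u$ is *cheap* if
$$\theta\,u_X^\top Bu_X\le w(P),\qquad\text{where }X=N(P).$$

**Lemma 9.** *Accepting a cheap set of size at most $m$ lowers $\Psi$ by at most $\delta/2$.*

*Proof.* Let $v_i=|S_i|-\tau_i+\theta z(A_i)$. By Lemma 8 and the optimality of $w$,
$$w_i\propto e^{-v_i/R},\qquad \Psi(S,A)=-R\ln\sum_ie^{-v_i/R}.$$
Define
$$\Delta_i=|P_i|-\theta z(X_i)+\frac{\theta}{\sqrt{w_i}}\sum_{e\in A_i\setminus X}z_e(Bu_X)_e.$$
Closing colors only restricts the minimization over $w$, since elements of weight zero do not affect $\Phi$. So by Part 3 of Lemma 8, the new potential is at least
$$\min_{w'}\sum_iw'_i(v_i+\Delta_i+R\ln w'_i)=\Psi(S,A)-R\ln\sum_iw_ie^{-\Delta_i/R}.$$

Because $P$ is cheap,
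$$\sum_iw_i\Delta_i=w(P)-\theta\,u_X^\top Bu+\theta\,u_X^\top Bu_{V\setminus X}=w(P)-\theta\,u_X^\top Bu_X\ge0.$$
Also $u(X)\le z(X)\le2m/\delta$, and every entry of $Bz$ is at most $2/\delta$. Hence $\Delta_i\ge-8m/\delta\ge-R$, and
$$\sum_i\sqrt{w_i}\,|\Delta_i|\le m+8m/\delta+16m/\delta^2\le25m/\delta^2.$$
Using $e^{-y}\le1-y+y^2$ for $y\ge-1$, the decrease is at most $(25m/\delta^2)^2/R=\delta/2$. □

The *rate* of a nonempty $P\subseteq\operatorname{supp}u$ is $\rho(P)=w(P)/u(N(P))$. Since $u(N(e))\le\sqrt{w_e}\le1$ on the support, we have $\rho(\{e\})\ge\sqrt{w_e}$ and $u(N(P))\le|P|$. The next lemma is where the constant 4 arises.

**Lemma 10.** *Suppose $P\subseteq\operatorname{supp}u$ is not cheap, $w(P)\ge\delta^2/4$, and $\rho(P)\ge\delta/2$. Then $\rho(P)<4$. Moreover, some $Y\subseteq N(P)\cap\operatorname{supp}u$ has $x(Y)\ge\delta^4k/16$, and every $Q\subseteq Y$ with $|Q|\ge\Lambda|P|$ satisfies*
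$$w(Q)\ge w(P),\qquad\rho(Q)\ge(1+\delta/2)\rho(P).$$

*Proof.* Write $X=N(P)$, $\rho=\rho(P)$, and $\rho'=(1+\delta/2)\rho$. For $e\in X\cap\operatorname{supp}u$, let
$$\mathrm{in}_e=(Bu_X)_e\le1,\qquad \mathrm{out}_e=\sqrt{w_e}-\mathrm{in}_e\ge u(N(e)\setminus X).$$
Since $P$ is not cheap, $\sum_{e\in X}u_e\,\mathrm{in}_e>(1+2\delta)\rho\,u(X)/4$. This gives $\rho<4$.

Let $Y$ consist of the elements with $\mathrm{in}_e\ge(1+\delta)\rho/4$. The same inequality gives $u(Y)\ge\delta\rho\,u(X)/4\ge\delta^3/16$. Therefore $x(Y)\ge\delta k\,u(Y)\ge\delta^4k/16$.

For $e\in Y$, completing the square gives
$$w_e-\rho'\,\mathrm{out}_e=(\sqrt{w_e}-\rho'/2)^2+\rho'(\mathrm{in}_e-\rho'/4)\ge\rho'\delta^2/16.$$
Sum over $Q$ and use $\delta^2|Q|/16\ge|P|\ge u(X)$ to obtain
$$w(Q)\ge\rho'\Big(u(X)+\sum_{e\in Q}\mathrm{out}_e\Big).$$
The right side is at least $\rho'u(N(Q))$, and also at least $w(P)$. □

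**Lemma 11.** *If $\pi$ fits $x$, then Step 4(c) closes every color with probability at least $3/4$.*

*Proof.* By Lemma 8 and $x(V_i)\ge t_i-\delta T$, initially $\Psi\ge12\delta T/k-R\ln c$. Each acceptance adds to an open color, so there are at most $4T/k+c\le5T/k$ acceptances. Each lowers $\Psi$ by at most $\delta$. Hence $\Psi\ge4\delta T/k$ throughout.

While some color is open, $\Psi\le4\Phi_A(w)$. Lemma 8 then gives $\sum_{e\in\operatorname{supp}u}w_ex_e\ge\delta^2T$. Thus the set $H=\{e\in\operatorname{supp}u:w_e\ge\delta^2/4\}$ has $x(H)\ge3\delta^2T/4$.

We claim that in every such state, a fresh offer has a cheap subset with probability at least $\zeta$. Suppose not.

Call a pool *regular* if $d_W\le\sigma$ and a sample from $\pi_W$ has a cheap subset with probability less than $\sigma/2$. Since $4/\lfloor\sqrt k\rfloor\le\zeta$, the irregular pools have total probability at most $3\zeta/\sigma<1/2$. So the pool $V$ is regular. The set $U_0$ of all $p$ whose pool $N(p)$ is irregular has $x(U_0)\le6\zeta T/\sigma$.

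Let $W$ be regular, and let $Y\subseteq W$ have $x(Y)\ge2\sigma\,\mathrm{cap}(W)$. A sample from $\pi_W$ has at least $\sigma m$ elements in $Y$ in expectation. It therefore has at least $b$ of them with probability at least $\sigma-b/m\ge\sigma/2$. Consequently:

> (†) Every such $Y$ contains $b$ elements no subset of which is cheap.

Define $U_{r+1}=U_r\cup\{p:x(N(p)\cap U_r)\ge2\sigma k\}$. By symmetry of the neighborhoods,
$$\sum_px_p\,x(N(p)\cap U_r)\le2k\,x(U_r).$$
So $x(U_{r+1})\le(1+1/\sigma)x(U_r)$, and $x(U_J)\le\delta^2T/4$.

We construct non-cheap sets $P_r\subseteq\operatorname{supp}u\setminus U_{J-r}$ of size $\Lambda^r$, for $r=0,\dots,J$. Applying (†) to $H\setminus U_J$ in the pool $V$ gives a singleton $P_0$ that satisfies the hypotheses of Lemma 10.

Given $P_r$ with $r<J$, take $Y$ from Lemma 10. Since $|P_r|\le b$, some $p\in P_r$ has $x(Y\cap N(p))\ge4\sigma k$. As $p\notin U_{J-r}$, its pool is regular, and $(Y\cap N(p))\setminus U_{J-r-1}$ has mass at least $2\sigma k$. Apply (†) to choose $P_{r+1}$ inside this set.

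Lemma 10 applies at every step. It yields both $\rho(P_J)<4$ and $\rho(P_J)\ge(1+\delta/2)^J\delta/2\ge4$. This contradiction proves the claim.

By Lemma 9, each offer leads to an acceptance with conditional probability at least $\zeta$ until all colors close. The expected number of offers needed is thus at most $5T/(\zeta k)\le\ell/4$. Markov's inequality finishes the proof. □

We next show that Step 4(d) produces an independent set and deletes little.

**Lemma 12.** *After the deletions in Step 4(d), $S$ is independent in every $M'_j$, and hence in every $M_j$.*

*Proof.* Write $P_t\subseteq I_t$ for the surviving sets. Suppose some element of $P_t$ is spanned in $M'_j$ by the rest of $S$. Then $M'_j/\Gamma^t_j$ has a circuit $C$ through that element which uses only $P_t$ and surviving sets from $j$-free members of $\mathcal R_t$. Since (F1) does not hold, $C\not\subseteq I_t$.

The circuit meets $D_1$, since otherwise one of its elements could be added to $D_1$. For the same reason, if it meets a $j$-free member left unmarked by $D_1$, it meets $D_2$. So if $C$ meets two $j$-free members, it meets two marked ones.

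These would both have index at most $\ell$, unless $C$ meets a $j$-free member $I_q$ with $q>\ell$. In that case, some $e\in C\cap I_q$ lies in $P_t$. To handle this overlap, we adopt the convention that in the marking procedure and in $C$, the elements of $I_t$ are represented by new parallel copies. Then $I_t$ is disjoint from $F$, and $C$ meets only members of index at most $\ell$.

Since (F2) does not hold, $C\subseteq P_t\cup P_s$ for a single $j$-free member $I_s$. The index $s$ is not faulty either.

If $C$ had two elements in $P_t$, then $I_t$ would be entangled with $\mathcal R_t$. Deleting $I_s$ from $\mathcal R_t$ preserves $\Gamma^t_j$, so $\Gamma^t_j\subseteq\Gamma^s_j$. Hence if $C$ had two elements in $P_s$, then $I_s$ would be entangled with $\mathcal R_s$.

So $C$ is a parallel pair, with one element from each set. Since (F3) does not hold, the pair is parallel in $M'_j$. But accepting either element removes the other from $A$, a contradiction. □

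We keep the convention about copies in what follows.

**Lemma 13.** *Suppose $\pi$ fits $x$, and a list of $L-1$ random offers fails a test with probability at most $k^{-2}$. Then each $t\le\ell$ is faulty with probability $O(k^{-1/8})$.*

*Proof.* We have $L=O(k^{-7/8}T)$. By (T1),
$$q:=\sum_j\Pr\big[I_t\text{ depends on }\textstyle\bigcup\mathcal R_t\text{ in }M'_j\big]\le2m^2kL/T+k^{-1}=O(k^{1/8}).$$
A member $I_s$ of $\mathcal R_t$ that is not $j$-free depends on $\bigcup\mathcal R_s$. Therefore
$$\mathbb E|\Gamma^t|\le mLq=O(k^{-3/4}T).$$
By (T2), event (F1) has probability $O(k^{-3/4})$.

For (F2), fix $j$ and condition on $I_t$ and on the multiset of the other offers. This determines the marked offers. There are none unless $I_t$ depends on $\bigcup\mathcal R_t$. There are at most $2m$ in any case, since $F$ is independent and so $|D_1|,|D_2|\le m$. The other offers are in uniformly random order. Hence
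$$\Pr[\text{(F2)}]\le q\cdot2m^2(\ell/L)^2=O(k^{-1/8}).$$

For (F3), note that $I_t$ is independent of $\Gamma^t$ as a random variable. By (1) and (2), we have $I_t\subseteq V(Z\cup\Gamma^t)$ except with probability $O(k^{-1/2})$.

Fix $s\ne t$, and let $\Gamma^{st}$ be the core of the list without $I_s$ and $I_t$. It is contained in $\Gamma^t$, so by (T3) the increase $G=\Pi(Z\cup\Gamma^{st})-\Pi(Z)$ satisfies
$$\mathbb E\,G\le k^{3/2}\,\mathbb E|\Gamma^t|+2T/k=O(k^{3/4}T).$$
For $e\in V(Z\cup\Gamma^{st})$, the increase of $\mu_j(e)$ is exactly the mass of the elements that become parallel to $e$ when $\Gamma^{st}_j$ is contracted. The variables $I_s$, $I_t$, and $\Gamma^{st}$ are mutually independent. So by (2), the expected number of such triples $(j,e,f)$ with $e\in I_t$ and $f\in I_s$ is at most $(2m/T)^2\,\mathbb E\,G$.

When $I_t\subseteq V(Z\cup\Gamma^t)$, every witness to (F3) is such a triple, because $\Gamma^t_j=\Gamma^{st}_j$ for a $j$-free $I_s$. Summing over $s\le\ell$ gives $\Pr[\text{(F3)}]=O(k^{-1/4})$. □

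It remains to show that the search for a scheme never excludes a true solution.

**Lemma 14.** *Fix $x$ and $Z$, and with them the pools and their probabilities. For every common independent set $O$ of size $T$, some scheme fits $\mathbf 1_O$ and satisfies (T1) and (T2) for all lists.*

*Proof.* By (∗), deleting at most $|Z|$ elements from $O$ leaves a set $O'$ independent in every $M'_j$. In particular, $|O'\cap W|\le\mathrm{cap}(W)$ for every pool.

To sample from $\pi_W$, pad $O'\cap W$ with dummies to size $\mathrm{cap}(W)$, choose a uniformly random $m$-subset, and discard the dummies. Only elements of $O\setminus O'$ contribute to $d_W$. So $\sum_W\lambda_Wd_W\le2|Z|/T\le4/\sqrt k$, and the scheme fits $\mathbf 1_O$. For distinct $e$ and $f$,
$$\Pr[e\in I]\le2m/T,\qquad\Pr[e,f\in I]\le2m^2/(kT).\tag{4}$$

Fix a list $\mathcal R$. For each $j$, deleting at most $mL$ elements makes $O'$ independent in $M'_j/\bigcup\mathcal R$. An offer that depends on $\bigcup\mathcal R$ contains one of them. This proves (T1).

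Next, delete at most $|\Gamma|$ elements of $O'$ to obtain a set $O''$ independent in every $M'_j/\Gamma_j$. We have $I\subseteq O''$ except with probability $2m|\Gamma|/T$. Such an offer depends on no $\Gamma_j$.

Fix $j$ and $I'\in\mathcal R$, and take a basis of $O''$ in $M'_j/(\Gamma_j\cup I')$. It omits a set $D$ of at most $m$ elements. Suppose two elements of $I\subseteq O''$ lie on circuits within $I$. Then $I$ contains either two elements of $D$, or the whole fundamental circuit of a non-loop in $D$.

In either case $I$ contains one of $\binom m2+m\le m^2$ pairs that can be fixed in advance. By (4), this has probability at most $2m^4/(kT)$. Summing over $j$ and $I'$ proves (T2). □

**Lemma 15.** *If the search in Step 3 reports emptiness, we can compute in polynomial time a linear inequality that is violated by $x$ and satisfied by $\mathbf 1_O$ for every common independent set $O$ with counts $t$.*

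*Proof.* Keep the pools and their probabilities fixed. Consider the linear system in $(y,\pi)$ stating that $\pi$ is a scheme, fits $y$, and satisfies the polynomially many test inequalities returned during the search. It has no solution with $y=x$. By Lemma 14, it has a solution with $y=\mathbf 1_O$ for every such $O$. A Farkas certificate for $y=x$ eliminates $\pi$ and gives the required inequality in $y$. □

Combining these lemmas gives our main guarantee.

**Theorem 16.** *For every $c$ and $0<\varepsilon<1$, there are $k_0$ and $\kappa$ such that, for all $k\ge k_0$, there is a $\big(\frac{4-\varepsilon}k,\kappa\big)$-quota algorithm running in expected polynomial time.*

*Proof.* We first show that each trial ends the repetition in Step 4 with probability at least $k^{-2}$. This is immediate if the tests fail that often.

Otherwise, Lemma 13 shows that Step 4(d) deletes $m\ell\cdot O(k^{-1/8})\le\delta T/k$ elements in expectation. With probability at least $3/4$ it deletes at most $4\delta T/k$. Together with Lemma 11, the trial then ends the repetition with probability at least $1/2$.

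So Algorithm 1 terminates with probability one. By Lemma 15, every answer given to the first ellipsoid method is valid. For feasible targets it cannot report emptiness, so the algorithm stops in Step 4(d). By Lemma 12, it returns a common independent set.

When $T<k_0k$ we return $\emptyset$ instead. In both cases, feasible targets yield
$$|S_i|\ge\tfrac4k(t_i-9\delta T)-4k_0.\tag{5}$$

The term $9\delta T$ could overwhelm a small color, so we serve small colors first. Assume $\varepsilon$ is rational, and put $\eta=\varepsilon/(20c)$ and $\delta=\eta^{c+1}/9$. Sort the positive targets in increasing order. Split them into groups wherever a target is less than $\eta$ times the next one. Process the groups in this order, contracting the earlier selections and keeping at most $\lfloor4t_i/k\rfloor$ elements of color $i$.

Consider a group whose smallest target is $t_{\min}$, and let $S$ be the earlier selections. Then $k|S|\le4c\eta t_{\min}$. By (∗), the reduced targets $t_i-k|S|$ for this group are feasible after contracting $S$. Their sum $T'$ is at most $c\eta^{-c}t_{\min}$, so $9\delta T'\le c\eta t_{\min}$.

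Applying (5) to these targets gives each color of the group at least
$$\tfrac4k(1-5c\eta)t_i-4k_0=\tfrac{4-\varepsilon}k\,t_i-4k_0$$
elements. Truncating to $\lfloor4t_i/k\rfloor$ preserves this bound. □

Lemma 3 now removes the additive term and gives exact balance.

**Corollary 17.** *Fix $c$ and $\varepsilon>0$. For all sufficiently large $k$, an $(\alpha,\beta)$-balanced common independent set of $k$ matroids with $\mathrm{ALG}\ge\frac{4-\varepsilon}k\,\mathrm{OPT}$ can be found in expected polynomial time.*

We finish by verifying the running time. A scheme has $n^{O(m)}$ variables, so the tests can be evaluated directly. Separation over matroid polytopes and both ellipsoid searches take oracle-polynomial time [Grötschel et al., 1988]. For each query $x$, the tuple $Z$ grows at most $kn$ times. Each query $\pi$ takes at most $k^2$ trials in expectation.

Evaluating $\Phi_A$ is a convex quadratic program, and evaluating $\Psi$ is a convex minimization over a simplex. Both can be done to the required accuracy in polynomial time. The expected running time is therefore polynomial in $n$ and $k$, with a degree that depends only on $c$ and $\varepsilon$.

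### 4.1 Hardness of balanced optimization

Hajiaghayi and Mittal [2026, Theorem 1.7] prove the following for every $\varepsilon>0$ and all sufficiently large $k$. Take any randomized algorithm for unweighted $k$-matroid intersection that makes polynomially many independence queries in expectation. There are instances on which its probability of finding a solution of size $(4+\varepsilon)/k$ times the optimum tends to zero. This bound transfers to our problem.

**Theorem 18.** *Fix $c$, $\alpha\le1/c\le\beta$, and $\varepsilon>0$. For all sufficiently large $k$, no algorithm making polynomially many independence queries in expectation achieves ratio $(4+\varepsilon)/k$ for the balanced problem with constant probability.*

*Proof.* Given an uncolored instance, take the direct sum of $c$ copies and give copy $i$ color $i$. Using an optimal solution in every copy is balanced, so the balanced optimum is $c$ times the original one. Any $\gamma$-approximate solution then contains a $\gamma$-approximate solution to the original instance in one of the copies. □

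## 5 Conclusions

For any fixed number of groups, balanced intersection of many matroids has the same asymptotic approximability as the problem without balance. Two questions remain. Our threshold on $k$ grows with the number of colors, and we do not know whether it must. For small $k\ge3$, there is also a gap between our ratio $1/(k-1)$ and the ratio $2/k$ known without colors.
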